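# Multi-Party Purity Distillation from Stabilizer States: The Exact Rate Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Atif and Pradhan introduced a purity distillation problem in which separated senders reach one receiver over dephasing links of bounded rate, and gave an inner bound that uses algebraic codes. We ask whether algebraic protocols are optimal when the shared state is itself algebraic. For every pure or mixed stabilizer state of qudits of prime dimension, and any number of senders, we determine the whole rate region and prove an exponential strong converse. The region is a polyhedron described by pairs of subgroups of the single-copy stabilizer. It is achieved without error or catalysts by time sharing among Clifford protocols on at most four copies, or two for qubits. With two senders it reduces to four inequalities, and single-copy measurements suffice. With many senders, two-copy measurements can extract more correlation per copy than any single-copy measurement, by an unbounded factor. The converse follows from a Brascamp–Lieb inequality for stabilizer states, whose asymptotically sharp constant we find for all exponents.

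## I. Introduction

Pure states have a thermodynamic cost, so it is natural to ask how many of them can be recovered from a noisy source [1]. A single party holding copies of a $d$-dimensional state $\rho$ recovers them at the rate $\kappa(\rho)=\log d-S(\rho)$ [2]. When the source is distributed, some purity resides in correlations, and communication is needed to release it. Devetak [3] obtained a regularized formula for one sender and one receiver. Krovi and Devetak [4] treated a link of bounded rate.

Atif and Pradhan [5] considered two senders, Alice and Bob, who cannot communicate with each other and have separate links to Charlie. In their protocol the senders simulate single-copy measurements with outcomes $U$ and $V$. Charlie recovers either $(U,V)$ or, in the manner of Körner and Marton [6], the sum $U+V$ over a prime field. Bernard and Padakandla [7] recently gave a one-shot protocol whose asymptotic rates can be strictly better. Both results are inner bounds.

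The role of finite fields in [5] suggests a question. Suppose that the source is a stabilizer state, the quantum counterpart of a linear source. Are algebraic protocols then optimal at every choice of link rates, and which sums should the senders compute? A competing protocol may apply arbitrary unitaries to arbitrarily many copies, so the stabilizer formalism alone cannot settle this.

In this work we answer the question for any number of senders. Theorem 1 gives the exact region with an exponential strong converse. The useful sums turn out to be taken across copies, along the words of a self-dual code. They are unnecessary in the two-sender model of [5], where the region has a closed form (Corollary 1). They can be essential from three senders onward (Proposition 1).

The converse rests on a bound for the probability that a stabilizer state passes a product of local tests of given sizes (Theorem 2). For classical linear sources this is the discrete Brascamp–Lieb inequality, which is extremized by subgroups [8]. Such inequalities are a known route to strong converses [9]. The quantum versions in [10] concern exponentials of sums of logarithms, whereas we need the probability of a product event. One endpoint of our inequality concerns the largest overlap with a product state. That overlap is not multiplicative in general [11], and was computed for basis states of CSS codes by Dartois and Zémor [12]. The endpoint governs unlimited communication. Bounded communication requires the other exponents.

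Two difficulties arise. The first is to associate linear structure with an arbitrary local test. We use the Harder–Narasimhan construction [13] on the entropies of its Pauli averages. An uncertainty relation, of the type derived from strong subadditivity in [14], then forces the resulting subspaces to commute in pairs (Lemma 2). The second is that entropies describe typical behavior, while passing all the tests is a rare event. We connect the two by differentiating an interpolation inequality at an extremal choice of tests. The idea of obtaining entropies by such differentiation goes back to Hirschman [15], and the complex powers we use resemble those of Wilde [16].

## II. Preliminaries

**Notation:** Fix a prime $p$. Logarithms are to base $p$, so rates are counted in $p$-level systems (qudits). We write $S(\cdot)$ for entropy and $\tau$ for the normalized trace, with $\tau(I)=1$. For $E\ge0$ let $\|E\|_q=\tau(E^q)^{1/q}$, and let $\|E\|_\infty$ be the operator norm.

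Parties $1,\dots,k$ are the senders, with systems $A_i$. Party $0$ is Charlie, with system $C$. If party $i$ holds $m_i$ qudits, its Pauli operators $W(x,z)=X^xZ^z$ are labeled by $V_i=\mathbb F_p^{2m_i}$. Their commutation is described by a symplectic form $\omega_i$. The space $V=\bigoplus_iV_i$ has projections $\pi_i$ and the form $\sum_i\omega_i$, and $\perp$ denotes the symplectic complement in $V$ or $V_i$. As in [17], we also view each $\omega_i$ as a form on $V$.

On $n$ copies the labels form $V\otimes\mathbb F_p^n$. For a subspace $N$ of single-copy labels, define the twirl
$$\mathcal T_N(E)=\mathbb E_{e\in N\otimes\mathbb F_p^n}\,W(e)EW(e)^\dagger .$$
Twirls are self-adjoint with respect to the trace, and $\mathcal T_N\mathcal T_{N'}=\mathcal T_{N+N'}$.

A *stabilizer state* $\rho$ is the normalized projector onto the fixed space of an abelian group of Pauli operators, with phases, that contains no nontrivial scalar. The labels of this group form a subspace $\mathcal S\subseteq\mathcal S^\perp$, and $\rho$ commutes with $W(e)$ for every $e\in\mathcal S^\perp$. We use two standard facts [18]. Every symplectic change of basis is implemented by a Clifford unitary. Any $h$ independent stabilizers can be mapped by a Clifford unitary to $Z_1,\dots,Z_h$.

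We call $\rho$ *reduced* if $\mathcal S\cap V_i=0$ for every sender, that is, if each $\rho^{A_i}$ is maximally mixed.

## III. Distributed Purity Distillation

We use the model of [5], with $k$ senders.

**Definition 1.** A protocol on $n$ copies of $\rho^{A_1\cdots A_kC}$ consists of the following.

1. Sender $i$ applies a unitary $U_i$ to $A_i^n$ and a catalyst of dimension $\iota_i$ in the state $|0\rangle$. The result is split into an output of dimension $\kappa_i$, a message of dimension $\Theta_i$, and garbage.
2. Each message is completely dephased and delivered to Charlie.
3. Charlie applies a unitary $U_0$ to $C^n$, the messages, and a catalyst of dimension $\iota_0$ in the state $|0\rangle$. The result is split into an output of dimension $\kappa_0$ and garbage.

The *net purity* is $\frac1n\sum_{i=0}^k\log(\kappa_i/\iota_i)$, and the *link rates* are $\frac1n\log\Theta_i$. The *fidelity* $F$ is the probability of finding all outputs in the state $|0\rangle$.

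**Definition 2.** Let $R=(R_1,\dots,R_k)$. The tuple $(P,R)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some protocol has $F\ge1-\epsilon$, net purity at least $P-\epsilon$, and link rates at most $R_i+\epsilon$. The largest such $P$ is denoted by $\kappa_\to(\rho,R)$.

It suffices to treat reduced states. In general, a local Clifford unitary splits off $\kappa(\rho^{A_i})=\dim(\mathcal S\cap V_i)$ pure qudits at sender $i$, and a reduced stabilizer state remains. These qudits can be output directly. Conversely, any protocol may count them among its catalysts. They therefore shift the net purity by exactly $\sum_{i\ge1}\kappa(\rho^{A_i})$.

**Definition 3.** Subspaces $H',H''\subseteq\mathcal S$ are *compatible* if $\omega_i(H',H'')=0$ for every party $i$. A subspace compatible with itself is *locally commuting*. To each compatible pair associate the point
$$P=\frac{\dim H'+\dim H''}{2},\qquad R_i=\frac{\dim\pi_iH'+\dim\pi_iH''}{2}\quad(1\le i\le k).\tag{1}$$
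The region $\mathcal R(\mathcal S)$ is obtained from the convex hull of these points by allowing $P$ to decrease and each $R_i$ to increase. For nonnegative weights $\lambda_0,\dots,\lambda_k$, put
$$\Phi_\lambda(H)=\dim H-\sum_{i=0}^k\lambda_i\dim\pi_iH,\qquad \beta(\lambda)=\max_{H',H''\text{ compatible}}\frac{\Phi_\lambda(H')+\Phi_\lambda(H'')}{2}.$$

Let $\ell=4$ if $p\equiv3\pmod4$, and $\ell=2$ otherwise.

**Theorem 1.** *Let $\rho^{A_1\cdots A_kC}$ be a reduced stabilizer state. Its achievable region is $\mathcal R(\mathcal S)$, and*
$$\kappa_\to(\rho,R)=\min_{\lambda_0=0,\ \lambda_1,\dots,\lambda_k\in[0,1]}\Big\{\beta(\lambda)+\sum_{i=1}^k\lambda_iR_i\Big\}.\tag{2}$$
*The region is achieved with $F=1$ and no catalysts, by time sharing among Clifford protocols on $\ell$ copies. Every protocol on $n$ copies with net purity $P$ and link rates at most $R_i$ satisfies*
$$F^{\,k+1}\le p^{-n(P-\kappa_\to(\rho,R))}.\tag{3}$$

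*Proof.* See Section IV. ∎

The converse uses the following inequality.

**Theorem 2.** *Let $\rho$ be any stabilizer state, let $\lambda\in[0,1]^{k+1}$, and put $q_i=1/(1-\lambda_i)$. For every $n$ and all operators $E_i\ge0$ on the $n$ copies of party $i$'s system,*
$$\operatorname{Tr}\Big[\rho^{\otimes n}\bigotimes_{i=0}^kE_i\Big]\le p^{\,n\beta(\lambda)}\prod_{i=0}^k\|E_i\|_{q_i}.\tag{4}$$
*The constant is optimal whenever $\ell$ divides $n$.*

*Proof.* See Section V. ∎

For a set $J$ of parties, let $\mathcal S_J$ consist of the elements of $\mathcal S$ supported on $J$. Let $K_J$ be the maximum of $(\dim H'+\dim H'')/2$ over compatible pairs in $\mathcal S_J$. By the Fortin–Reutenauer formula [19], $K_J$ equals $\dim\mathcal S_J$ minus half the noncommutative rank of the forms $\omega_i$ on $\mathcal S_J$. It can therefore be computed in polynomial time [20]. The connection between this rank and common isotropic subspaces is studied in [21].

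**Corollary 1.** *For a reduced stabilizer state $\rho^{ABC}$ with two senders,*
$$\kappa_\to(\rho,R_1,R_2)=\min\{K_{ABC},\ K_{BC}+R_1,\ K_{AC}+R_2,\ K_C+R_1+R_2\}.$$
*Time sharing among single-copy Clifford protocols achieves this value.*

*Proof.* See Appendix B. ∎

For example, let Alice and Bob share a maximally entangled pair of qudits, and let Charlie hold nothing. The value is then $\min\{1,R_1,R_2\}$. The bound of [5] based on recovering $(U,V)$ gives no positive purity here.

**Remark 1.** The four terms of Corollary 1 correspond to weights in $\{0,1\}$. With three senders such weights no longer suffice. Take $p=2$, let each pair of senders share an independent uniform bit, and let Charlie hold nothing. At $R=(1,1,1)$ these weights give the bound $2$. The true value is $3/2$. It is achieved by sending everything on half of the copies. It cannot be exceeded, because $\beta(0,\frac12,\frac12,\frac12)=0$ by the Loomis–Whitney inequality.

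The optimality of single-copy measurements is also special to at most two senders.

**Proposition 1.** *For every $m\ge3$ there is a qubit stabilizer state with $k=\binom m2$ senders and maximally mixed single-party marginals such that $\kappa_\to(\rho,1,\dots,1)=m/2$. For arbitrary local POVMs on one copy of this state, the senders' outcomes are independent and together carry at most one bit of mutual information with $C$.*

*Proof.* See Appendix B. ∎

## IV. Proof of Theorem 1

We first construct a protocol for each point (1). We then use Theorem 2 to bound the fidelity of an arbitrary protocol.

### A. Construction of the Measurement

**Lemma 1.** *For every compatible pair there is a locally commuting subspace $H\subseteq\mathcal S\otimes\mathbb F_p^\ell$ with*
$$\dim H=\tfrac\ell2(\dim H'+\dim H''),\qquad \dim\pi_iH\le\tfrac\ell2(\dim\pi_iH'+\dim\pi_iH'')\quad\text{for all }i.$$

*Proof.* See Appendix A. ∎

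**Remark 2.** For qubits and $H'\subseteq H''$, the construction is as follows. Sender $i$ measures the operators labeled by $\pi_iH'$ on each of two copies. For $u\in\pi_iH''$ she measures only $W(u)\otimes W(u)$, which gives the sum of the two outcomes. These sums are jointly measurable even when their terms are not, as in Bell sampling [22].

### B. Action of the Senders

The Pauli operators labeled by $\pi_iH$ commute. Sender $i$ applies a Clifford unitary that maps them to the $Z$-type operators on her first $\dim\pi_iH$ qudits. She sends those qudits.

### C. Transmission and Action of Charlie

Every stabilizer labeled by $H$ is now supported on the messages and $C^\ell$, and is diagonal on the messages. It therefore still fixes the state after dephasing. Charlie holds its entire support. He maps $\dim H$ independent generators to single-qudit $Z$ operators and obtains $\dim H$ qudits exactly in the state $|0\rangle$.

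This achieves (1), and time sharing achieves $\mathcal R(\mathcal S)$.

### D. Analysis of Fidelity

**Step 1: The dual description.** Let $\kappa^*(R)$ be the largest $P$ with $(P,R)\in\mathcal R(\mathcal S)$. By linear programming duality, $\kappa^*(R)$ is the minimum of $\beta(\lambda)+\sum_i\lambda_iR_i$ over $\lambda\ge0$ with $\lambda_0=0$.

If $\lambda_i\ge1$, replacing a subspace $H$ by $H\cap\ker\pi_i$ does not decrease $\Phi_\lambda$, and it preserves compatibility. Hence $\beta$ is constant in $\lambda_i$ on $[1,\infty)$. It follows that $\kappa^*(R)$ equals the right side of (2). Fix a minimizer $\lambda$ in (2).

**Step 2: A protocol as a family of tests.** Consider any protocol, and put $y_i=\iota_i/\kappa_i$. For messages $x=(x_1,\dots,x_k)$ define
$$E_{i,x_i}=\langle0|_{\rm cat}\,U_i^\dagger\big(|0\rangle\langle0|\otimes|x_i\rangle\langle x_i|\otimes I\big)U_i\,|0\rangle_{\rm cat},$$
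$$E_{0,x}=\langle0,x|\,U_0^\dagger\big(|0\rangle\langle0|\otimes I\big)U_0\,|0,x\rangle .$$
In the second line, $|0,x\rangle$ is the state of Charlie's catalyst and the messages. These operators lie between $0$ and $I$, and $\sum_{x_i}E_{i,x_i}\le I$. Moreover,
$$F=\sum_x\operatorname{Tr}\Big[\rho^{\otimes n}\Big(E_{0,x}\otimes\bigotimes_{i\ge1}E_{i,x_i}\Big)\Big].$$
Counting the dimensions of the garbage registers gives
$$\tau(E_{i,x_i})\le y_i/\Theta_i,\qquad \sum_x\tau(E_{0,x})\le y_0\prod_{i\ge1}\Theta_i .$$

**Step 3: The strong converse.** Since $0\le E_{i,x_i}\le I$, we have $\|E_{i,x_i}\|_{q_i}\le(y_i/\Theta_i)^{1-\lambda_i}$. Apply Theorem 2 to each term, with $q_0=1$, to obtain
$$F\le p^{\,n\beta(\lambda)}\,y_0\prod_{i\ge1}\Theta_i^{\lambda_i}y_i^{1-\lambda_i}.\tag{5}$$
Each sender's marginal is maximally mixed, so also $F\le\sum_{x_i}\tau(E_{i,x_i})\le y_i$ for $i\ge1$. Multiply (5) by the inequalities $F^{\lambda_i}\le y_i^{\lambda_i}$. Since $\prod_{i=0}^ky_i=p^{-nP}$,
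$$F^{\,k+1}\le F^{\,1+\sum_i\lambda_i}\le p^{\,n(\beta(\lambda)+\sum_i\lambda_iR_i-P)}=p^{-n(P-\kappa^*(R))}.$$
The function $\kappa^*$ is continuous, so no point outside $\mathcal R(\mathcal S)$ is achievable. This proves (2) and (3). ∎

## V. Proof of Theorem 2

### A. Subspaces Associated with a Local Operator

Let $a\ge0$ act on the $n$ copies of party $i$'s system, with $\tau(a)=1$. For a subspace $N\subseteq V_i$, put $a_N=\mathcal T_N(a)$ and
$$g(N)=\tfrac1n\big[\tau(a\log a)-\tau(a_N\log a_N)\big].$$
This is the entropy per copy that the twirl adds to the state $a/\operatorname{Tr}a$. Since $a_{V_i}=I$, we have $n\,g(V_i)=\tau(a\log a)$.

**Lemma 2.** *There is a nondecreasing family of subspaces $N_s\subseteq V_i$, $s\in[0,1]$, with $N_1=V_i$ and the following properties. Here $N_{s-}$ denotes the left limit, and $N_{0-}=0$.*

*(i) For every $G\supseteq N_{s-}$,*
$$g(G)-g(N_{s-})\ge s\,(\dim G-\dim N_{s-}),$$
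*with equality for $G=N_s$. The family is right-continuous.*

*(ii) $\omega_i(N_s^\perp,N_{1-s}^\perp)=0$ for every $s$.*

*Proof.* See Appendix A. ∎

### B. Analysis of the Extremal Operators

Put $\theta_i=1-\lambda_i$. Both sides of (4) are continuous in $\lambda$, so we may assume $0<\theta_i<1$.

Fix $n$. Let $v$ be the maximum of the left side of (4) over $E_i\ge0$ with $\|E_i\|_{q_i}=1$. It is attained by compactness, and $v\ge1$. Write a maximizer as $E_i=a_i^{\theta_i}$, where $\tau(a_i)=1$. Apply Lemma 2 to each $a_i$ to obtain $g_i$ and $N_{i,s}$.

**Step 1: Merging the families.** List the pairs $(s,i)$ at which $N_{i,s}$ jumps as $(s_1,i_1),\dots,(s_t,i_t)$, with $s_1\le\dots\le s_t$. Let $Y_0=0$, and let $Y_j\subseteq V$ be the sum of $N_{i_1,s_1},\dots,N_{i_j,s_j}$.

Each $Y_j$ is a direct sum of local subspaces, and $Y_t=V$. The spaces $Y_{j-1}$ and $Y_j$ differ only at party $i_j$, where the component of $Y_{j-1}$ is $N_j^-:=N_{i_j,s_j-}$. Define
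$$M=\mathcal S^\perp,\qquad M_j=M\cap Y_j,\qquad G_j=N_j^-+\pi_{i_j}M_j .$$
The surjection $M_j\to G_j/N_j^-$ has kernel $M_{j-1}$. Hence
$$\dim G_j-\dim N_j^-=\dim M_j-\dim M_{j-1}.\tag{6}$$

**Step 2: A telescoping identity.** Fix $\epsilon>0$ and let $b_i=a_i+\epsilon I$. For complex $z$ define an operator on party $i_j$ by
$$Q_j(z)=\big(\mathcal T_{N_j^-}b_{i_j}\big)^{z/2}\big(\mathcal T_{G_j}b_{i_j}\big)^{-z/2}.$$
It commutes with the Pauli operators labeled by $Y_{j-1}\otimes\mathbb F_p^n$. It is unitary when $\operatorname{Re}z=0$.

When $\operatorname{Re}z=1$,
$$Q_j^\dagger Q_j=\big(\mathcal T_{G_j}b_{i_j}\big)^{-\bar z/2}\big(\mathcal T_{N_j^-}b_{i_j}\big)\big(\mathcal T_{G_j}b_{i_j}\big)^{-z/2}.$$
The outer factors commute with the Pauli operators in the twirl $\mathcal T_{M_j}$, and this twirl turns the middle factor into $\mathcal T_{G_j}b_{i_j}$. Thus $\mathcal T_{M_j}(Q_j^\dagger Q_j)=I$.

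The same Pauli operators commute with $\rho^{\otimes n}$ and with $Q_{j+1},\dots,Q_t$. We may therefore remove the innermost factors one at a time, for $j=1,\dots,t$, to get
$$\operatorname{Tr}\big[\rho^{\otimes n}\,Q_t^\dagger\cdots Q_1^\dagger Q_1\cdots Q_t\big]=1\qquad(\operatorname{Re}z=1).\tag{7}$$

**Step 3: Interpolation.** Take all complex powers of $a_i$ to be zero on its kernel. Define
$$D_i(z)=a_i^{\theta_i(1-z)/2}\prod_{j:\,i_j=i}Q_j(z),\qquad f(z)=\operatorname{Tr}\Big[\rho^{\otimes n}\bigotimes_iD_i(z)^\dagger D_i(z)\Big],$$
where $j$ increases from left to right in the product. Then $f$ is the squared Hilbert–Schmidt norm of the entire function $\big(\bigotimes_iD_i(z)\big)(\rho^{\otimes n})^{1/2}$, which is bounded on the strip $0\le\operatorname{Re}z\le1$.

On $\operatorname{Re}z=0$, each $D_i^\dagger D_i$ is unitarily conjugate to $a_i^{\theta_i}$, so $f\le v$. On $\operatorname{Re}z=1$, the power of $a_i$ is a contraction, so $f\le1$ by (7). The three-lines theorem gives $f(x)\le v^{1-x}$ for $x\in[0,1]$. Since $f(0)=v$,
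$$(\log f)'(0)\le-\log v,\tag{8}$$
where the derivative is taken along the real axis.

**Step 4: Evaluation of the derivative.** By the definition of $v$, for every real $x$,
$$f(x)\le v\prod_i\|D_i(x)^\dagger D_i(x)\|_{q_i},$$
with equality at $x=0$. Both sides are differentiable there because $q_i>1$, so their derivatives agree. Put
$$\Delta_i=\sum_{j:\,i_j=i}\big(\log\mathcal T_{N_j^-}b_i-\log\mathcal T_{G_j}b_i\big).$$
Then
$$\frac{(D_i^\dagger D_i)'(0)}{\ln p}=-\theta_ia_i^{\theta_i}\log a_i+\tfrac12\big(a_i^{\theta_i}\Delta_i+\Delta_ia_i^{\theta_i}\big).$$
The derivative of $\|\cdot\|_{q_i}$ at $a_i^{\theta_i}$ in a Hermitian direction $E$ is $\tau(a_i^{1-\theta_i}E)$. Therefore
$$(\log f)'(0)=\sum_i\big[-\theta_i\tau(a_i\log a_i)+\tau(a_i\Delta_i)\big].$$

For any $N$, the operator $\log(a_N+\epsilon I)$ is invariant under $\mathcal T_N$. Hence, as $\epsilon\to0$,
$$\tau\big(a\log(a_N+\epsilon I)\big)=\tau\big(a_N\log(a_N+\epsilon I)\big)\longrightarrow\tau(a_N\log a_N).$$
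Combining this with (8) gives
$$\frac1n\log v\le\sum_i\theta_i\,g_i(V_i)-\sum_{j=1}^t\big[g_{i_j}(G_j)-g_{i_j}(N_j^-)\big].\tag{9}$$

**Step 5: From entropies to dimensions.** Put
$$L_{i,s}=N_{i,s}^\perp,\qquad L_s=\bigoplus_iL_{i,s},\qquad H_s=\mathcal S\cap L_s .$$
Summing the equality in Lemma 2(i) over the jumps gives $g_i(V_i)=\int_0^1\dim L_{i,s}\,ds$.

By the inequality in Lemma 2(i) and by (6), the last sum in (9) is at least
$$\sum_js_j(\dim M_j-\dim M_{j-1})=\int_0^1\big[\dim M-\dim(M\cap L_s^\perp)\big]ds=\int_0^1\big[\dim L_s-\dim H_s\big]ds .$$
The second equality uses $(M+L_s^\perp)^\perp=H_s$. Since $\pi_iH_s\subseteq L_{i,s}$, we obtain
$$\frac1n\log v\le\int_0^1\Big[\dim H_s-\sum_i\lambda_i\dim L_{i,s}\Big]ds\le\int_0^1\frac{\Phi_\lambda(H_s)+\Phi_\lambda(H_{1-s})}{2}\,ds .$$
By Lemma 2(ii), $H_s$ and $H_{1-s}$ are compatible. The last integrand is therefore at most $\beta(\lambda)$, which proves (4).

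### C. Optimality of the Constant

Let $\lambda\in[0,1]^{k+1}$, and apply Lemma 1 to a pair attaining $\beta(\lambda)$. Let each party measure the commuting operators labeled by $\pi_iH$ on $\ell$ copies. Each outcome projector $E_i$ has $\|E_i\|_{q_i}=p^{-(1-\lambda_i)\dim\pi_iH}$.

The outcomes obey $\dim H$ independent linear constraints, so some joint outcome has probability at least $p^{\dim H-\sum_i\dim\pi_iH}$. The ratio of this probability to the product of the norms is at least $p^{\ell\beta(\lambda)}$. Tensor powers cover all multiples of $\ell$. ∎

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Replace the pair by $(H'\cap H'',\,H'+H'')$. The new pair is compatible and has the same total dimension. The total dimension of its projections to each party is no larger. We may thus assume $H'\subseteq H''$.

Choose a code $\mathcal C\subset\mathbb F_p^\ell$ of dimension $\ell/2$ on which the dot product vanishes. If $\ell=2$, take the span of $(1,c)$, where $c^2=-1$. If $\ell=4$, take the span of $(1,0,c,d)$ and $(0,1,-d,c)$, where $c^2+d^2=-1$. Set
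$$H=H'\otimes\mathbb F_p^\ell+H''\otimes\mathcal C .$$
The local form on $\ell$ copies is $\omega_i$ tensored with the dot product. It vanishes on $H$, because $\omega_i(H',H'')=0$ and $\mathcal C$ is self-orthogonal. Finally,
$$\dim H=\ell\dim H'+\tfrac\ell2(\dim H''-\dim H'),$$
and the same count applies to $\pi_iH=\pi_iH'\otimes\mathbb F_p^\ell+\pi_iH''\otimes\mathcal C$. ∎

### B. Proof of Lemma 2

Let $\sigma=a/\operatorname{Tr}a$. For $N\subseteq G$, in terms of the quantum relative entropy,
$$n\,[g(G)-g(N)]=D(\mathcal T_N\sigma\,\|\,\mathcal T_G\sigma).$$
This lies between $0$ and $n\dim(G/N)$, since $\mathcal T_G\sigma$ is a mixture of $p^{n\dim(G/N)}$ unitary conjugates of $\mathcal T_N\sigma$. Data processing under $\mathcal T_{N'}$ gives, for arbitrary $N$ and $N'$,
$$g(N+N')-g(N')\le g(N)-g(N\cap N').\tag{10}$$

Call $N$ *optimal at $s$* if it minimizes $g(N)-s\dim N$. Suppose that $N$ is optimal at $s$ and $N'$ is optimal at $s'\ge s$. The right side of (10) is then at most $s\dim(N/(N\cap N'))$, which is at most $s'\dim((N+N')/N')$. So $N+N'$ is optimal at $s'$.

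Consequently there is a largest optimal subspace $N_s$, and it is nondecreasing in $s$. The bounds on the increments of $g$ show that $0$ is optimal at $0$ and that $N_1=V_i$. Limits of optimal subspaces are optimal. Hence the family is right-continuous, and both $N_{s-}$ and $N_s$ are optimal at $s$. This proves (i).

For (ii), we claim that any subspaces $N,N'$ satisfy the uncertainty relation
$$\big[g(N+N'^\perp)-g(N)\big]+\big[g(N'+N^\perp)-g(N')\big]\le r,\tag{11}$$
where
$$r=\dim\frac{N'^\perp}{N\cap N'^\perp}=\dim\frac{N+N'^\perp}{N}=\dim\frac{N'+N^\perp}{N'} .$$

First let $\sigma$ be pure. In a suitable symplectic basis, any subspace $G$ labels all Pauli operators on a first register, the $Z$-type operators on a second, and the identity on a third. Passing to $G^\perp$ exchanges the roles of the first and third registers. Given the outcome of a $Z$ measurement on the second register, the other two are in a pure state and have equal entropies. So $g(G)-g(G^\perp)$ is the difference between their numbers of qudits per copy:
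$$g(G)-g(G^\perp)=\dim G-\tfrac12\dim V_i .$$
Using (10) and then this identity,
$$g(N+N'^\perp)-g(N)\le g(N'^\perp)-g(N\cap N'^\perp)=g(N')-g(N'+N^\perp)+r,$$
which is (11).

For mixed $\sigma$, purify it by a second system with label space $\widehat V$. Apply the pure case to $N\oplus\widehat V$ and $N'\oplus\widehat V$. All four twirls in (11) then depolarize the second system completely, so the entropy differences and $r$ are those of the original problem.

Now take $N=N_s$ and $N'=N_{1-s}$, and suppose $r>0$. Since these are the largest optimal subspaces, the two brackets in (11) strictly exceed $sr$ and $(1-s)r$, respectively. This contradicts (11). Hence $r=0$, that is, $N_{1-s}^\perp\subseteq N_s$, which is (ii). ∎

## Appendix B: Proof of the Corollary and the Proposition

### A. Proof of Corollary 1

Take $\lambda_1,\lambda_2\in\{0,1\}$ in (2). By Step 1 of Section IV-D, $\beta(\lambda)=K_J$, where $J$ consists of Charlie and the senders of weight zero. This gives the four upper bounds.

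For achievability, note that $\omega_0=-\omega_1-\omega_2$ on $\mathcal S$, so only two forms matter. We use a classical fact about pairs of alternating forms [23]: on an $m$-dimensional space, both vanish on some subspace of dimension at least $m/2$.

We include a proof. It suffices to find a subspace $Z\ne0$ on which both forms vanish and whose common orthogonal $Z^\circ$ has codimension at most $\dim Z$. One then applies induction to $Z^\circ/Z$.

- If $\omega_1$ is degenerate, let $Z$ be a line in its radical.
- Otherwise, write $\omega_2(u,w)=\omega_1(Tu,w)=\omega_1(u,Tw)$, and let $Z$ be the span of $u,Tu,T^2u,\dots$ for some $u\neq0$. Each $\omega_1(T^ju,T^{j'}u)$ equals $\omega_1(w,w)$ or $\omega_2(w,w)$ for some $w$, and so is zero. Since $TZ\subseteq Z$, the form $\omega_2$ also vanishes on $Z$, and $Z^\circ$ is the $\omega_1$-orthogonal of $Z$.

Apply this fact to $H''/H'$ for an optimal pair, which we may take to be nested as in the proof of Lemma 1. It follows that $K_J$ is the largest dimension of a locally commuting subspace of $\mathcal S_J$. Choose such subspaces $H_A\subseteq\mathcal S_{AC}$, $H_B\subseteq\mathcal S_{BC}$ and $H\subseteq\mathcal S$. Maximality gives $H_A\cap H_B=\mathcal S_C$, which has dimension $K_C$.

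The space $H_A$ lies in the radical of $\omega_2$, and $H_B$ lies in the radical of $\omega_1$. Thus $H_A+H_B$ is locally commuting, and the common orthogonal $u^\circ$ of any $u\in H_A\cup H_B$ has codimension at most one. Replacing $H$ by $(H\cap u^\circ)+\langle u\rangle$ keeps it locally commuting and does not reduce its dimension. Doing this along bases of $H_A$ and $H_B$ retains the vectors inserted earlier. We may therefore assume $H\supseteq H_A+H_B$.

Now $H$ has a basis consisting of four kinds of vectors. In the protocol of Section IV, run on a single copy, each vector used yields one pure qudit at the following cost.

| Number of vectors | Cost on the two links, at most |
|---|---|
| $K_C$ | $(0,0)$ |
| $h_1=K_{AC}-K_C$ | $(1,0)$ |
| $h_2=K_{BC}-K_C$ | $(0,1)$ |
| $h_3=K_{ABC}-K_C-h_1-h_2$ | $(1,1)$ |

Use all vectors of the first kind. By time sharing, use on average
$$x_1=\min\{R_1,h_1\},\qquad x_2=\min\{R_2,h_2\},\qquad x_3=\min\{R_1-x_1,\ R_2-x_2,\ h_3\}$$
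vectors of the other three kinds. If $R_1\le h_1$, the yield is $\min\{K_C+R_1+R_2,\,K_{BC}+R_1\}$. The case $R_2\le h_2$ is symmetric. Otherwise the yield is $\min\{K_{BC}+R_1,\,K_{AC}+R_2,\,K_{ABC}\}$. In each case it meets an upper bound. ∎

### B. Proof of Proposition 1

Give one qubit to a sender $(j,j')$ for each $1\le j<j'\le m$. Give Charlie $m$ qubits, with the independent anticommuting operators $\gamma_j=Z_1\cdots Z_{j-1}X_j$. Take the generators
$$\Big(\prod_{j'>j}X_{(j,j')}\prod_{j'<j}Z_{(j',j)}\Big)\otimes\gamma_j,\qquad j=1,\dots,m .$$
Any two of them anticommute at exactly one sender and at Charlie, so they commute. Every nonidentity stabilizer acts nontrivially both on Charlie and on some sender. Hence $\rho^C$ and $\rho^{A_1\cdots A_k}$ are maximally mixed, and the senders' outcomes are always independent.

Identify $\mathcal S$ with $\mathbb F_2^m$. Then $\omega_{(j,j')}(u,w)=u_jw_{j'}-u_{j'}w_j$, and all these forms vanish exactly when $u$ and $w$ are linearly dependent. So a compatible pair either has a zero member or consists of the same line twice. The largest purity in (1) is therefore $m/2$. The pair $(0,\mathcal S)$ attains it with every $R_i=1$.

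Finally, consider single-copy POVM outcomes whose operators are proportional to qubit states $\sigma_i$. Let $\eta$ be Charlie's conditional state. Since $\pi_0$ is injective on $\mathcal S$,
$$D(\eta\|\rho^C)\le\log\big(2^m\operatorname{Tr}\eta^2\big)=\log\sum_{u\in\mathcal S}\prod_{i\ge1}\big|\operatorname{Tr}\sigma_iW(\pi_iu)\big|^2 .$$
The sum is affine, with nonnegative coefficients, in the three squared Bloch coordinates of each $\sigma_i$. These add up to at most one, so the sum is maximized by Pauli eigenstates. For such states it counts the elements of a locally commuting subspace, and is at most $2$. Averaging over the outcomes bounds their mutual information with $C$ by one bit. ∎
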